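# How Much Data Can the Control Frequency Replace? The Exact High-Dimensional Exponent for Linear Time-Invariant Control under an Isotropic Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Römer, Brunke, Zhou and Schoellig observed in simulation that a higher control frequency can stand in for training data when a controller is designed from a Gaussian process (GP) model. We determine how far any learning method can take this exchange in high dimension. The system has $n$ states and $m\le n$ inputs, its unknown part is drawn from an isotropic squared-exponential prior, and the learner takes $N$ noisy measurements at points of its choice. The goal is local stabilization by a linear time-invariant controller of any order with sampling period $T$.

For bounded nominal Jacobians and sampling periods, the required $N$ equals the Carleson constant of the sampled unstable poles raised to the power $-2/m$, up to factors polynomial in $n$. Without a nominal model, and for $m=o(n/\log n)$, this becomes $N=\exp\big(\tfrac{2n}{m}(\psi(T)+o(1))\big)$ for an explicit function $\psi$. Faster sampling can then save an exponential factor of data, but no control frequency makes $2.4^{n/m}$ samples enough.

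## I. Introduction

A learned model is never exact, and feedback has to absorb the remaining error. The designer can collect more data to shrink this error, or update the input more often to tolerate more of it. Building on robust designs for linearized GP models [2], [3], Römer et al. [1] computed a control frequency that suffices for a given dataset. Their quadrotor simulations show that no stabilizing controller is found from small datasets, and that beyond some size, data and frequency can be traded.

The conditions in [1], like the data-driven conditions in [4], are only sufficient. They leave open whether a better experiment, estimator or controller could remove the data threshold or improve the exchange rate. The GP prior of [1] makes this question precise, because it defines a probability of success for every method.

The closest lower bounds concern discrete-time systems learned from trajectories. Tsiamis et al. [5] and Zeng et al. [6] construct special systems whose stabilization takes exponentially many samples. Zeng, Ozay and Sznaier [7] show that dynamic feedback can stabilize both systems of the hard pair in [6], and ask how controller memory affects sample complexity. These works do not treat typical systems or the sampling period, and do not determine the exponent. In related directions, Gaussian matrices give exponential cost bounds in online control [8], and control energy can be exponential in $n/m$ [9], with bounds from logarithmic capacity [10].

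In the setting of Section II, our main contributions are:

- We determine the amount of data needed, up to polynomial factors, for bounded nominal Jacobians and sampling periods (Theorem 1). The lower bound allows adaptive experiments and linear time-invariant (LTI) controllers of any order. The upper bound uses a fixed experiment, GP regression and a static gain.
- Without a nominal model and for $m=o(n/\log n)$, we find the exact exponent as a function of the sampling period, and hence the limiting equation for the minimum control frequency (Theorem 2).
- In the same case, we prove an exponential data threshold below which no control frequency helps, even one chosen after seeing the data.

The lower bound combines a Poisson integral constraint in the style of Freudenberg and Looze [11] with the fractional moment estimate of Aizenman and Molchanov [12]. The upper bound combines Blaschke–Potapov interpolation, used for controllability in [13], with a leave-one-out argument familiar from random matrix theory [14].

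**Notation:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the spectral norm, and $|x|_P^2=x^\top Px$. The constants $c,C>0$ depend only on the parameters $L,\nu,\bar T$ below and may change between lines. We write $\mathrm{poly}$ for a factor bounded by $n^C$, and assume that $n$ is large. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly in $m$, $N\ge1$, $f$, the learner, and any prescribed $T\in(0,\bar T]$.

## II. Problem Statement

We consider the system
$$\dot x=f(z)+g(z),\qquad z=(x,u)\in\mathbb R^n\times\mathbb R^m,\qquad 1\le m\le n,$$
with a known equilibrium at the origin.

**Assumption 1.** The known function $f$ is continuously differentiable, with $f(0)=0$ and $\|\partial_zf(0)\|\le L$. The components of $g$ are independent zero-mean GPs with kernel $n^{-1}\exp(-|z-z'|^2/2)$, conditioned on $g(0)=0$.

This is the prior of [1] with a common output variance $\sigma_0^2$ and a common length scale $l_0$. The normalization is a choice of units: $z$ is measured in units of $l_0$ and time in units of $l_0/(\sigma_0\sqrt n)$.

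**Assumption 2.** A measurement at $z$ returns $g(z)$ plus independent $\mathcal N(0,\nu I/n)$ noise, where the noise-to-signal ratio $\nu>0$ is fixed.

Let $[A\ \ B]$ be the Jacobian of $f+g$ at the origin. With a zero-order hold and period $T$, the linearization is
$$x_{t+1}=A_Tx_t+\Gamma Bu_t,\qquad A_T=e^{TA},\qquad \Gamma=\int_0^Te^{\tau A}\,d\tau. \tag{1}$$
A *learner* takes $N$ measurements. It may choose each point from the earlier data and a random seed. It then returns a controller of any finite order,
$$x^{\rm c}_{t+1}=A_{\rm c}x^{\rm c}_t+B_{\rm c}x_t,\qquad u_t=C_{\rm c}x^{\rm c}_t+Kx_t. \tag{2}$$
The learner *succeeds* if the loop (1)–(2) is Schur stable, that is, if the nonlinear loop is locally exponentially stable.

**Definition 1.** Let $p(N,T)$ be the supremum over all learners of the probability of success, taken over $g$, the noise and the seed. The minimum control frequency (MCF) is
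$$f_{\rm c,min}(N)=\inf\{1/T:\ p(N,T)\ge 1/2\},\qquad \inf\emptyset=\infty .$$

The MCF of [1] requires stability for all sampling intervals up to $T$. This includes periodic sampling, so our lower bounds also apply to that requirement. Our upper bounds are for periodic sampling only.

## III. Background

### A. The Gaussian Process Prior

Expanding $\exp(z^\top z')$ in the kernel gives the representation
$$g(z)=e^{-|z|^2/2}\sum_{|\alpha|\ge1}\xi_\alpha\frac{z^\alpha}{\sqrt{\alpha!}}, \tag{3}$$
where $\alpha$ is a multi-index and the $\xi_\alpha\sim\mathcal N(0,I/n)$ are independent. In particular, $[A\ \ B]-\partial_zf(0)$ has independent $\mathcal N(0,1/n)$ entries.

If $X$ is a real Gaussian variable with variance at least $1/\Lambda$, then for all $a\in\mathbb C$ and $r>0$,
$$\Pr(|X-a|\le r)\le r\sqrt\Lambda,\qquad \mathbb E|X-a|^{-1/2}\le2\Lambda^{1/4}. \tag{4}$$
The first bound follows from the maximum of the density, and the second by integrating the first.

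### B. Sampled Unstable Poles

For $\operatorname{Re}\lambda>0$, the Blaschke factor
$$\phi_\lambda(\zeta)=\frac{\zeta-e^{T\lambda}}{e^{T\bar\lambda}\zeta-1}$$
has modulus one on the unit circle and less than one outside it. For $\operatorname{Re}s>0$, define
$$G_T(s,\lambda)=-\log|\phi_\lambda(e^{Ts})|=\log\left|\frac{\sinh(T(s+\bar\lambda)/2)}{\sinh(T(s-\lambda)/2)}\right|,\qquad G_0(s,\lambda)=\log\left|\frac{s+\bar\lambda}{s-\lambda}\right|.$$
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, and let $\mathcal U=\{j:\operatorname{Re}\lambda_j>0\}$. We set
$$E_T=\max_{j\in\mathcal U}\sum_{k\in\mathcal U\setminus\{j\}}G_T(\lambda_j,\lambda_k),\qquad N_*=e^{2E_T/m}, \tag{5}$$
with $E_T=0$ if $\mathcal U$ is empty. The number $e^{-E_T}$ is Carleson's separation constant [15] of the sampled unstable poles.

Let $R=L+3$. Let $d_T(s,\lambda)$ be the distance from $s-\lambda$ to $(2\pi i/T)\mathbb Z$, and let $d_0(s,\lambda)=|s-\lambda|$. Since the zeros of $\sinh$ are simple, for $|s|,|\lambda|\le R+1$ and $0<T\le\bar T$,
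$$|e^{Ts}-e^{T\lambda}|\asymp|\sinh(T(s-\lambda)/2)|\asymp T\,d_T(s,\lambda), \tag{6}$$
where $\asymp$ means equality up to constant factors. In the right half-plane, $d_T(s,-\bar\lambda)\ge d_T(s,\lambda)$. Hence, in the same range,
$$0\le G_T\le\log(C/d_T),\qquad |\nabla_sG_T|\le C/d_T. \tag{7}$$

### C. Gaussian Random Matrices

We use two known results on an $n\times n$ matrix $\Xi$ with independent real $\mathcal N(0,1/n)$ entries.

**Lemma 1** (from [16], Theorems 1.6 and 1.7). Uniformly over real $A_0$ with $\|A_0\|\le L$, with probability $1-o(1)$ the eigenvalues of $A_0+\Xi$ are at least $n^{-13}$ apart, and there is an eigenvector matrix with condition number at most $n^4$.

**Lemma 2** (circular law; [17], Theorem 6). The empirical eigenvalue distribution of $\Xi$ converges weakly in probability to the uniform distribution on the unit disc. With probability $1-o(1)$, the two distributions differ by at most $n^{-1/3}$ on every disc.

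## IV. Methodology

We first describe the linearization and how accurately it can be learned. We then prove a lower bound for all learners and construct a gain that matches it.

### A. Model Learning and Linearization

Let $\delta=n^{-13}$.

**Lemma 3.** W.h.p., the following hold.

- **(R1)** $\|[A\ \ B]\|\le R$, and $A=\sum_j\lambda_jv_jw_j$ with columns $v_j$ and rows $w_j$ such that $w_jv_k=\mathbf 1_{j=k}$, $|w_j|=1$ and $|v_j|\le n^4$.
- **(R2)** $|\operatorname{Re}\lambda_j|\ge\delta$ for all $j$, and $d_T(\lambda_j,\lambda_k)\ge\delta$ for all $j\ne k$.

*Proof.* The standard norm bound for Gaussian matrices and Lemma 1 give (R1) and $|\lambda_j-\lambda_k|\ge\delta$.

Let $\theta$ be uniform on $[0,n^{-2}]$ and independent of $A$. For each $\theta$, the Gaussian laws of $A+\theta I$ and $(1+\theta)A$ have Kullback–Leibler divergence $O(n^2\theta^2)=o(1)$ from the law of $A$. By Pinsker's inequality, it suffices to prove each remaining bound for one of these two matrices.

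Fix $A$ with $\|A\|\le R$. The probability that $|\operatorname{Re}\lambda_j+\theta|<\delta$ for some $j$ is at most $2n^3\delta$. Next, suppose that
$$|(1+\theta)(\lambda_j-\lambda_k)-2\pi il/T|<\delta$$
for an integer $l\neq0$. This forces $|l|\le R\bar T$ and $|\lambda_j-\lambda_k|\ge1/\bar T$, so it confines $\theta$ to an interval of length at most $2\bar T\delta$. Summing over $j,k,l$ gives probability $O(n^4\delta)$. ∎

We write $\mu_j=e^{T\lambda_j}$ and $\gamma_j=\int_0^Te^{\tau\lambda_j}d\tau$, so that $w_jA_T=\mu_jw_j$ and $w_j\Gamma=\gamma_jw_j$. For $j\in\mathcal U$, we have $\gamma_j=(\mu_j-1)/\lambda_j\ne0$.

**Lemma 4.** Let $q=\lceil\log_2N\rceil+1$.

(a) Consider any learner, possibly one that is told $A$, and any entry of $B$. Given the data, the seed and all other scalar coefficients in (3), this entry is Gaussian with variance at least $1/\Lambda$, where $\Lambda=n(1+N/\nu)$.

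(b) There are $N$ fixed points in the unit ball for which the posterior mean $[\hat A\ \ \hat B]$ satisfies $\mathbb E\|[\hat A-A\ \ \hat B-B]\|_{\rm F}^2\le Cn^2q^3/N$.

*Proof.* (a) Each measurement point is a function of $A$, the seed and the earlier data. The likelihood is therefore the product of the Gaussian noise densities. By (3), the entry $B_{kl}$ enters one component of each measurement, linearly and with coefficient $u_le^{-|z|^2/2}\in[-1,1]$. Each measurement thus adds at most $n/\nu$ to the prior precision $n$.

(b) If $N<2q(n+m)$, the prior mean already satisfies the bound. Otherwise, put
$$\theta_l=\frac{(2l-1)\pi}{2q},\qquad t_l=\sin\theta_l,\qquad a_l=\frac{(-1)^{l+1}}{4q\sin^2(\theta_l/2)},\qquad l=1,\dots,2q.$$
Riesz's interpolation formula [18], applied to $h(\sin\theta)$, gives $h'(0)=\sum_la_lh(t_l)$ for every polynomial $h$ of degree at most $q$, with $\sum_l|a_l|=q$.

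On each coordinate axis $e_k$, measure each point $t_le_k$ exactly $r=\lfloor N/(2q(n+m))\rfloor\ge N/(8qn)$ times. Apply the formula to the averaged measurements of $e^{t^2/2}g(te_k)$. By (3), each Jacobian entry is estimated with mean squared error at most
$$\frac{q^2}{n}\Big(\sum_{d>q}\frac1{d!}+\frac{e\nu}{r}\Big)\le\frac{Cq^3}{N},$$
since $\sum_{d>q}1/d!\le1/q!\le1/N$. There are at most $2n^2$ entries, and the posterior mean minimizes the mean squared error. ∎

### B. A Lower Bound for All Learners

Call $s_0\in\mathbb C$ *admissible* if $0<\operatorname{Re}s_0\le R+1$ and $|\operatorname{Re}(s_0-\lambda_j)|\ge\delta^2$ for all $j$. The next result does not restrict the sampling period.

**Proposition 1.** Let the learner be told $A$. Let the period $T\in(0,\infty)$ and a point $s_0$ with $\operatorname{Re}s_0>0$ be functions of $A$, the data and the seed. Then, w.h.p., if the learner succeeds and $s_0$ is admissible,
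$$\frac2m\sum_{j\in\mathcal U}G_T(s_0,\lambda_j)\le\log N+C\log n. \tag{8}$$

*Proof.* We bound one closed-loop transfer function from above using the remaining uncertainty in $B$, and from below using stability. Let
$$\mathcal A=\begin{bmatrix}A_T+\Gamma BK&\Gamma BC_{\rm c}\\ B_{\rm c}&A_{\rm c}\end{bmatrix},\qquad M(\zeta)=[K\ \ C_{\rm c}]\,(\zeta I-\mathcal A)^{-1}\begin{bmatrix}\Gamma\\0\end{bmatrix}.$$

*Step 1: Upper bound on $M$.* The entry $B_{kl}$ multiplies a matrix of rank at most one in $\mathcal A$. For a fixed controller, $\chi=\det(\zeta I-\mathcal A)$ is therefore affine in $B_{kl}$. Where $\chi\neq0$, Jacobi's formula gives $M_{lk}(\zeta)=-\chi^{-1}\partial\chi/\partial B_{kl}$. As a function of $B_{kl}$, this is either zero or $-1/(B_{kl}-a)$ for some $a\in\mathbb C$.

Write $s_0=\sigma+i\omega$ and $\zeta(\theta)=e^{iT(\omega+\sigma\theta)}$ for $\theta\in\mathbb R$. The conditioning in Lemma 4(a) fixes the controller, $T$ and $\zeta(\theta)$. On success, $\chi\ne0$ on the unit circle. Using (4) and $\|M\|^{1/2}\le\sum_{k,l}|M_{lk}|^{1/2}$, we obtain
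$$\mathbb E\big[\mathbf 1_{\rm success}\|M(\zeta(\theta))\|^{1/2}\big]\le2n^2\Lambda^{1/4}\qquad\text{for every }\theta.$$
By Tonelli's theorem and Markov's inequality, w.h.p.,
$$Y:=\mathbf 1_{\rm success}\int_{\mathbb R}\frac{\|M(\zeta(\theta))\|^{1/2}}{(1+\theta^2)^{3/4}}\,d\theta\le\mathrm{poly}\cdot N^{1/4}. \tag{9}$$

*Step 2: Constraints from stability.* Assume success, admissibility and (R1), which does not involve $T$. The first block row of the resolvent equation reads
$$(\zeta I-A_T)X(\zeta)-\Gamma BM(\zeta)=\Gamma,$$
where $X$ and $M$ are analytic on $|\zeta|\ge1$. Multiplying by $w_j$ at $\zeta=\mu_j$ gives
$$w_jBM(\mu_j)=-w_j,\qquad j\in\mathcal U. \tag{10}$$
Put $\zeta_0=e^{Ts_0}$ and define the $m\times m$ matrix
$$S(\zeta)=I+(\zeta_0-\zeta)M(\zeta)(\zeta_0I-A_T)^{-1}B.$$
Since $M$ is strictly proper, $S$ is bounded and analytic on $|\zeta|\ge1$. Moreover, $S(\zeta_0)=I$, and (10) gives $w_jBS(\mu_j)=0$ for $j\in\mathcal U$. If several of these $\mu_j$ coincide, then (10) shows that their rows $w_jB$ are linearly independent. Thus $\det S$ vanishes at every unstable $\mu_j$, counted with multiplicity.

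It follows that $\det S(e^{Ts})/\prod_{j\in\mathcal U}\phi_{\lambda_j}(e^{Ts})$ is bounded and analytic on $\operatorname{Re}s\ge0$. Its log-modulus at $s_0$ is at most the Poisson integral of its boundary log-modulus. With $|\det S|\le\|S\|^m$ and Jensen's inequality, this yields
$$\sum_{j\in\mathcal U}G_T(s_0,\lambda_j)\le\int_{\mathbb R}\frac{\log|\det S(\zeta(\theta))|}{\pi(1+\theta^2)}\,d\theta\le2m\log\int_{\mathbb R}\frac{\|S(\zeta(\theta))\|^{1/2}}{\pi(1+\theta^2)}\,d\theta. \tag{11}$$

*Step 3: Comparison.* For every $T>0$ and every $j$,
$$|1-\zeta(\theta)/\zeta_0|\le\min\{2,T\sigma\sqrt{1+\theta^2}\}\le(R+1)\min\{1,T\}\sqrt{1+\theta^2},$$
$$|1-\mu_j/\zeta_0|\ge1-e^{-T\delta^2}\ge\tfrac12\delta^2\min\{1,T\}.$$
Since $(\zeta_0I-A_T)^{-1}=\sum_jv_jw_j/(\zeta_0-\mu_j)$, the dependence on $T$ cancels, and
$$\|S(\zeta(\theta))\|\le1+\mathrm{poly}\cdot\sqrt{1+\theta^2}\,\|M(\zeta(\theta))\|.$$
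The right side of (11) is therefore at most $2m\log(1+\mathrm{poly}\cdot Y)$. Inserting (9) proves (8). ∎

### C. Robust Control with a Static Gain

We return to a prescribed $T\in(0,\bar T]$ and put $\varrho=e^{-T\delta/n}$. The following lemma shows that a random input matrix spreads the cost $E_T$ over its $m$ inputs.

**Lemma 5.** W.h.p., (R1) and (R2) hold, and for every $j\in\mathcal U$ there is a proper rational function $F_j$ with values in $\mathbb C^m$ and no poles in $|\zeta|\ge\varrho$ such that
$$w_kBF_j(\mu_k)=\mathbf 1_{j=k}\quad(k\in\mathcal U),\qquad \max_{|\zeta|=\varrho}|F_j(\zeta)|\le\mathrm{poly}\cdot\sqrt{N_*}.$$

*Proof.* Condition on an $A$ that satisfies (R2) and the conditions on $A$ in (R1). This does not change the law of $B$. Fix $j\in\mathcal U$ and let $J=\{k\in\mathcal U:\lambda_k\notin\{\lambda_j,\bar\lambda_j\}\}$.

Start from $\Theta=I_m$. For each $k\in J$ in turn, choose a rank-one orthogonal projection $\Pi_k$ that fixes the row $w_kB\Theta(\mu_k)$, and multiply $\Theta$ on the right by $I+(\phi_{\lambda_k}-1)\Pi_k$. This makes that row zero and keeps the earlier rows zero. The final product satisfies
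$$w_kB\Theta(\mu_k)=0\quad(k\in J),\qquad |\det\Theta(\mu_j)|=\prod_{k\in J}|\phi_{\lambda_k}(\mu_j)|\ge e^{-E_T}.$$
Hence there is a unit vector $v$ for which $a=\Theta(\mu_j)v$ satisfies $|a|\ge e^{-E_T/m}=N_*^{-1/2}$. All these choices depend on $B$ only through the rows $w_kB$, $k\in J$.

Since $w_jv_j=1$, normalizing one of $\operatorname{Re}v_j$ and $\operatorname{Im}v_j$ gives a real unit vector $y$ with $|w_jy|\ge1/(2n^4)$. It satisfies $w_ky=0$ for $k\in J$. Condition on $(I-yy^\top)B$. This fixes $a$, while $y^\top B$ still has independent Gaussian entries of variance $1/n$. One of them enters $w_jBa$ with a coefficient of modulus at least $|a|/(2n^4\sqrt m)$. By (4),
$$\Pr\big(|w_jBa|\le n^{-7}|a|\big)\le2n^{-2}.$$
By a union bound, w.h.p. this event occurs for no $j$.

Let $\varphi=\phi_{\bar\lambda_j}$ if $\lambda_j$ is not real, and $\varphi=1$ otherwise. By (7) and (R2), $|\varphi(\mu_j)|\ge c\delta$. The function
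$$F_j(\zeta)=\frac{\varphi(\zeta)\Theta(\zeta)v}{\varphi(\mu_j)\,w_jBa}$$
satisfies the interpolation conditions, and its poles have modulus at most $e^{-T\delta}<\varrho$. On $|\zeta|=\varrho$, for $k\in\mathcal U$,
$$|\phi_{\lambda_k}(\zeta)|^2-1=\frac{(|\mu_k|^2-1)(1-\varrho^2)}{|\bar\mu_k\zeta-1|^2}\le\frac{C(\delta/n)\operatorname{Re}\lambda_k}{(\operatorname{Re}\lambda_k-\delta/n)^2}\le\frac Cn.$$
The numerator of $F_j$ has at most $n$ such factors, so it is bounded by a constant on this circle. ∎

**Proposition 2.** On the event of Lemma 5, there are a real gain $K$, a matrix $P\succ0$ and a radius $\varepsilon_*$ with $n^{-C}N_*^{-1/2}\le\varepsilon_*\le1$ that have the following property. For all $\|\Delta\|\le\varepsilon_*$, $|x|_P^2$ is a strict Lyapunov function of
$$x_{t+1}=\big([A_T\ \ \Gamma B]+T\Delta\big)\begin{bmatrix}I\\K\end{bmatrix}x_t .$$

*Proof.* We first bound the optimal value of
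$$\mathcal J=T\sum_{t\ge0}\varrho^{-2t}(|x_t|^2+|u_t|^2)$$
for system (1) and a real unit vector $x_0$. Define an input through its transform $\hat u(\zeta)=\sum_tu_t\zeta^{-t-1}$:
$$\hat u(\zeta)=-\sum_{j\in\mathcal U}\frac{w_jx_0}{\gamma_j}\,\frac{\mu_j-e^{-T}}{\zeta-e^{-T}}\,F_j(\zeta).$$
The transform of the state satisfies
$$w_k\hat x(\zeta)=\frac{w_kx_0+\gamma_kw_kB\hat u(\zeta)}{\zeta-\mu_k}.$$
The numerator vanishes at $\mu_k$ if $k\in\mathcal U$, and $|\mu_k|<\varrho$ otherwise. Thus $\hat u$ and $\hat x$ have no poles in $|\zeta|\ge\varrho$.

For all $k$, we have $|\gamma_k|\le CT$ and $|\mu_k-e^{-T}|\le CT$. For $j\in\mathcal U$, we have $|\gamma_j|\ge T\delta/R$. On $|\zeta|=\varrho$, also $|\zeta-e^{-T}|\ge cT$, so that
$$|\hat u(\zeta)|\le\frac{\mathrm{poly}\cdot\sqrt{N_*}}{|\zeta-e^{-T}|},\qquad |w_k\hat x(\zeta)|\le\frac{\mathrm{poly}\cdot\sqrt{N_*}}{|\zeta-\mu_k|}.$$
The mean of $|\zeta-\mu|^{-2}$ on this circle is $1/|\varrho^2-|\mu|^2|$, which is at most $C/(T\delta)$ for $\mu\in\{e^{-T},\mu_1,\dots,\mu_n\}$. Parseval's identity and (R1) give $\mathcal J\le\mathrm{poly}\cdot N_*$. Taking real parts gives a real input with no larger cost.

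The linear quadratic regulator for $\mathcal J$ therefore exists. With $\Phi=A_T+\Gamma BK$, its gain and cost matrix satisfy
$$P=T(I+K^\top K)+\varrho^{-2}\Phi^\top P\Phi,\qquad \|P\|\le\mathrm{poly}\cdot N_*.$$
For $z=(x,Kx)$, Young's inequality yields
$$|\Phi x+T\Delta z|_P^2\le\frac{|\Phi x|_P^2}{\varrho^{2}}+\frac{T^2|\Delta z|_P^2}{1-\varrho^2}\le|x|_P^2-T|z|^2\Big(1-\frac{T\|P\|\|\Delta\|^2}{1-\varrho^2}\Big).$$
The claim follows from $T/(1-\varrho^2)\le Cn/\delta$. ∎

### D. The Required Amount of Data

We now combine the two propositions. Recall that $N_*$ in (5) is random, because it depends on $A$.

**Theorem 1.** Let Assumptions 1 and 2 hold and let $T\in(0,\bar T]$. There is a constant $C$ with the following properties.

(a) For every learner, even one that is told $A$, w.h.p. success implies $N\ge n^{-C}N_*$.

(b) There is a learner with fixed measurement points and a static gain for which w.h.p. $N\ge n^CN_*$ implies success.

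*Proof.* (a) Assume (R1) and (R2). If $\mathcal U$ is empty, there is nothing to prove. Otherwise, let $j$ attain the maximum in (5). Choose an admissible $s_0=\lambda_j+\theta$ with $0\le\theta\le\delta/n$. This is possible because the excluded values of $\theta$ have total length at most $2n\delta^2$. By (7) and (R2),
$$G_T(s_0,\lambda_k)\ge G_T(\lambda_j,\lambda_k)-C/n,\qquad k\in\mathcal U\setminus\{j\}.$$
The sum in (8) is thus at least $E_T-C$, and Proposition 1 applies.

(b) The learner computes the estimate of Lemma 4(b), discretizes it as in (1), and sets $\varepsilon^2=n^4q^3/N$. It returns a gain that stabilizes, with a common quadratic Lyapunov function, the ball of radius $T\varepsilon$ around the discretized estimate. Finding such a gain is a semidefinite feasibility problem [19]. If there is none, the learner returns zero.

By Markov's inequality, the estimation error is w.h.p. at most $\varepsilon/\sqrt n$. Assume this and the event of Lemma 5, and suppose that $2\varepsilon\le\varepsilon_*$. On bounded sets, the map $(A,B)\mapsto[A_T\ \ \Gamma B]$ has Lipschitz constant at most $CT$. The learner's ball therefore contains the true system and lies in the ball of Proposition 2. Hence the problem is feasible, and every solution succeeds.

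It remains to check $2\varepsilon\le\varepsilon_*$, which holds if $N/q^3\ge\mathrm{poly}\cdot N_*$. For $q\le n^2$, this follows from $N\ge n^CN_*$ with $C$ large enough. For $q>n^2$, we have $N/q^3\ge2^{n^2/2}$, while (7) and (R2) give $\log N_*\le Cn\log n$. ∎

**Remark 1.** Adaptive experiments, exact knowledge of $A$ and controller memory together save at most a polynomial factor of data. For our prior and data model, this answers the question about memory raised in [7].

## V. Evaluation

We evaluate Theorem 1 analytically for $f\equiv0$, the choice also made in the simulations of [1]. Let $\mathbb D_+=\{\lambda:|\lambda|\le1,\ \operatorname{Re}\lambda\ge0\}$. For $T\ge0$, define
$$V_T(s)=\frac1\pi\int_{\mathbb D_+}G_T(s,\lambda)\,d^2\lambda,\qquad \psi(T)=\sup_{\operatorname{Re}s>0}V_T(s), \tag{12}$$
where $d^2\lambda$ is area measure.

As a function of $e^{-Ts}$, or of $(1-s)/(1+s)$ if $T=0$, $V_T$ is the Green potential of a bounded density in the unit disc. It is continuous, vanishes on the boundary, and is harmonic off the image of $\mathbb D_+$. By the maximum principle, the supremum in (12) is attained in $\mathbb D_+$.

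**Lemma 6.** The function $\psi$ is continuous on $[0,\infty)$. If $f\equiv0$, then $E_T/n-\psi(T)\to0$ in probability, uniformly over prescribed $T\in(0,\bar T]$.

*Proof.* Set $G_T(s,\lambda)=0$ if $\operatorname{Re}s\le0$ or $\operatorname{Re}\lambda\le0$. For $0<r<1$, let $G_T^r=G_T\min\{1,d_T/r\}$, with value zero where $d_T=0$. By (7), $G^r_T(s,\lambda)$ is jointly continuous on the compact set $0\le T\le\bar T$, $|s|,|\lambda|\le R+1$. Lemma 2 then gives
$$\frac1n\sum_kG_T^r(s,\lambda_k)\to\frac1\pi\int_{\mathbb D_+}G_T^r(s,\lambda)\,d^2\lambda \tag{13}$$
in probability, uniformly in $(T,s)$.

We next bound the truncation error. For $t\le1$, the set $\{|\lambda|\le R:d_T(s,\lambda)\le t\}$ is covered by a bounded number of discs of radius $t$. Its area is at most $Ct^2$, so by (7) the right side of (13) is within $Cr^2\log(C/r)$ of $V_T(s)$. In particular, $V_T(s)$ is jointly continuous, and hence $\psi$ is continuous.

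By Lemma 2, w.h.p. every such set contains a fraction at most $C(t^2+n^{-1/3})$ of the eigenvalues. For $s=\lambda_j$ and $t<\delta$, it contains only $\lambda_j$, by (R2). Integration by parts gives, for all $j$,
$$\frac1n\sum_{k\ne j}(G_T-G_T^r)(\lambda_j,\lambda_k)\le C\big(r^2\log(C/r)+n^{-1/3}\log n\big).$$
Letting $n\to\infty$ and then $r\to0$ shows that $E_T/n-\max_jV_T(\lambda_j)\to0$ in probability. Finally, by Lemma 2, w.h.p. every point of $\mathbb D_+$ is within $o(1)$ of an eigenvalue. Thus $\max_jV_T(\lambda_j)=\psi(T)+o(1)$. ∎

**Lemma 7.** The function $\psi$ is strictly increasing on $[0,\pi]$. For all $T>0$,
$$\psi(T)>\psi(0)>0.44,\qquad \frac{2T}{3\pi}\le\psi(T)\le\frac{2T}{3\pi}+\frac2{T^2}. \tag{14}$$

*Proof.* The product formula for $\sinh$ gives
$$G_T(s,\lambda)=\sum_{l\in\mathbb Z}G_0(s,\lambda+2\pi il/T). \tag{15}$$
All terms are positive, so $\psi(T)>\psi(0)$.

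With $s=\sigma+i\omega$ and $\lambda=a+ib$,
$$G_T(s,\lambda)=\frac12\log\left(1+\frac{\sinh(T\sigma)\sinh(Ta)}{\sinh^2(T(\sigma-a)/2)+\sin^2(T(\omega-b)/2)}\right). \tag{16}$$
As a function of $\omega-b$, this is even, has period $2\pi/T$ and decreases on $[0,\pi/T]$. For $T\le\pi$, each vertical chord of $\mathbb D_+$ is at most one period long, so the integral over it is largest at $\omega=0$. The same holds for $T=0$.

Let $\omega=0$. The ratio $\sinh(T|\sigma-a|/2)/\sinh(T(\sigma+a)/2)$ is nonincreasing in $T$. Since
$$\sinh(T\sigma)\sinh(Ta)=\sinh^2(T(\sigma+a)/2)-\sinh^2(T(\sigma-a)/2),$$
so is $\sinh^2(T(\sigma-a)/2)/(\sinh(T\sigma)\sinh(Ta))$. For $0<|b|\le1$, the ratio $\sin^2(Tb/2)/(\sinh(T\sigma)\sinh(Ta))$ is strictly decreasing on $(0,\pi]$. Hence (16), and with it $\psi$, is strictly increasing there.

Expanding $G_0$ in polar coordinates gives, for $0<\sigma\le1$,
$$V_0(\sigma)=\frac4\pi\sum_{k\ge1\text{ odd}}\frac{(-1)^{(k-1)/2}}{k^2}\int_0^1\Big(\frac{\min\{r,\sigma\}}{\max\{r,\sigma\}}\Big)^k r\,dr. \tag{17}$$
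This series alternates with decreasing terms. Its first two terms give $V_0(3/4)\ge\frac4\pi\big(\frac38-\frac9{320}\big)>0.44$.

Finally, the Fourier expansion of (16) is
$$G_T(s,\lambda)=T\min\{\sigma,a\}+\sum_{k\ge1}\frac{e^{-kT|\sigma-a|}-e^{-kT(\sigma+a)}}{k}\cos(kT(\omega-b)).$$
The first term contributes at most $2T/(3\pi)$ to $V_T$, with equality for $\sigma\ge1$. Integrating over $b$ and then $a$, the $k$-th summand contributes at most $4/(\pi k^3T^2)$ in modulus. The total contribution of the series is therefore at most $2/T^2$, and it vanishes as $\sigma\to\infty$. ∎

Summing (17) numerically gives $\psi(0)\approx0.449$, attained near $\sigma=0.74$. We can now state the tradeoff.

**Theorem 2.** Let Assumptions 1 and 2 hold with $f\equiv0$. Let $n\to\infty$ with $m=o(n/\log n)$ and
$$\frac{m\log N}{2n}\to\beta\in[0,\infty).$$

(a) For every fixed $T>0$, $p(N,T)\to0$ if $\beta<\psi(T)$, and $p(N,T)\to1$ if $\beta>\psi(T)$.

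(b) If $\beta<\psi(0)$, and in particular if $N\le2.4^{n/m}$, then the success probability tends to zero uniformly over all learners. This includes learners that are told $A$ and choose $T\in(0,\infty)$ from the data. Hence $f_{\rm c,min}(N)=\infty$ for large $n$.

(c) If $\beta>\psi(0)$, then $\psi\big(1/f_{\rm c,min}(N)\big)\to\beta$.

*Proof.* (a) Combine Theorem 1 and Lemma 6, using $m\log n=o(n)$. By uniformity and the continuity of $\psi$, the same conclusions hold along any sequence of positive periods $T_n\to T\in[0,\infty)$.

(b) Choose an admissible $s_0$ within $1/n$ of a maximizer of $V_0$. By (15), $G_T\ge G_0\ge G_0^r$ for every $T$. By (13) with $r\to0$, the sum in (8) is w.h.p. at least $n(\psi(0)-o(1))$. By Proposition 1, success then implies $\psi(0)\le\beta+o(1)$, except on an event of probability $o(1)$. For the numerical statement, note that $\frac12\log2.4<0.44$.

(c) We first exclude large periods. The point $s_0=R+1$ is admissible on (R1). Replacing $\sin^2$ by one in (16) gives, for $\sigma\ge a$,
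$$G_T(s,\lambda)\ge\log\frac{\cosh(T(\sigma+a)/2)}{\cosh(T(\sigma-a)/2)}\ge Ta-\log2.$$
By Lemma 2 and (R1), $\frac1n\sum_{j\in\mathcal U}\operatorname{Re}\lambda_j\to2/(3\pi)>1/5$ in probability. The sum in (8) is thus w.h.p. at least $n(T/5-1)$ for all $T$. For large $n$, Proposition 1 gives $p(N,T)<1/2$ for all $T>5\beta+10$.

The sequence $1/f_{\rm c,min}(N)$ is therefore eventually bounded, and by (a) it is eventually positive. Let $T^*$ be a limit point. If $\psi(T^*)<\beta$, then $\psi(T)<\beta$ for some $T>T^*$. Part (a) gives $p(N,T)\to1$, which contradicts the choice of $T^*$. If $\psi(T^*)>\beta$, then along a subsequence there are periods $T_n\to T^*$ with $p(N,T_n)\ge1/2$, which contradicts (a). Hence $\psi(T^*)=\beta$. ∎

For $\psi(0)<\beta<2/3$, Lemma 7 shows that $\psi(T)=\beta$ has exactly one solution, so the MCF itself converges. Theorem 1 and Lemma 6 also show that the restriction on $m$ marks a real transition.

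**Corollary 1.** Let Assumptions 1 and 2 hold with $f\equiv0$, and fix $T>0$. If $m=\Omega(n/\log n)$, then some polynomial sample size gives $p(N,T)\to1$. If $m=o(n/\log n)$, then every polynomial sample size gives $p(N,T)\to0$.

## VI. Discussion

In the regime of Theorem 2, both effects seen in [1] persist for the best possible learner. Below the threshold $\beta=\psi(0)$, any design that certifies stability at a fixed posterior confidence level must be infeasible with probability tending to one. Better matrix inequalities cannot change this.

Above the threshold, frequency is valuable. For $T\le\pi$, raising it by a third divides the required amount of data by
$$\exp\Big(\frac{2n}{m}\big(\psi(T)-\psi(3T/4)+o(1)\big)\Big),$$
which is exponential in $n/m$. At low frequencies, (14) shows that the same step takes $N$ to about $N^{3/4}$.

The term $2T/(3\pi)$ in (14) is the limit of $\frac1n\log\prod_{j\in\mathcal U}|\mu_j|$, the usual measure of instability per sampling period. It vanishes as $T\to0$, which might suggest that fast sampling removes the exponential cost. It does not, because a few inputs must act separately on many crowded poles. The Carleson constant measures this difficulty, which remains in continuous time.

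Our results have the following limits.

- They are asymptotic in $n$, assume an isotropic prior and leave the polynomial factors unoptimized. They give no numerical prediction for the quadrotor in [1].
- The upper bound uses designed measurement points and periodic sampling. The lower bounds need neither.
- The lower bounds concern LTI controllers. Time-varying controllers, and adaptive ones that keep learning in operation, are not covered.

## VII. Conclusion

For an isotropic GP prior and bounded nominal Jacobians and sampling periods, we have determined the data needed for local stabilization by LTI sampled-data control up to polynomial factors. Without a nominal model and with $m=o(n/\log n)$ inputs, data and control frequency trade along the curve $m\log N=2n\,\psi(1/f_{\rm c})$, to leading order. Raising the frequency can bring the exponent arbitrarily close to $\psi(0)$, but not below it.
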